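\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rk}{\mathrm{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\KL}{\mathrm{KL}}

\title{PAC-Bayes and Reverse Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reverse validation scores a domain adaptation algorithm by labeling the target sample, adapting back, and measuring the source error. We determine when this score can be trusted. The results hold on average over the two directions of adaptation, and they involve no divergence between the domains.
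First, among the priors that reproduce the observable label statistics, the reverse risk is guaranteed to bound the target Gibbs risk if and only if the prior \emph{maximizes} it. Half of this maximum is exactly the minimax joint error over all methods that never see target labels.
Second, on any sequence of tasks whose directions are drawn by a fair coin, priors can be chosen so that reverse validation is asymptotically valid and as tight as every valid bound in a given family.
Finally, for majority votes and for linear classifiers, we construct algorithms for which a form of reverse validation estimates the target risk of the opposite task, one task at a time.
\end{abstract}

\section{Introduction}

A traveler who cannot read a foreign language may check a translation by having it translated back. If the original sentence returns, she is reassured, although two mistakes may have canceled each other. Unsupervised domain adaptation puts a learner in the same position. It has labels on a source sample, it must label a target sample, and it has no target label with which to check its work or tune its hyperparameters.

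\subsection{Approaches to Validation without Target Labels}

One family of methods reweights the source validation error by a density ratio~\cite{iwcv,dev,dinu}, which requires the source to cover the target. A second family bounds the target risk by the worst disagreement that the source labels allow~\cite{bendavid,rosenfeld}. Both become uninformative when the algorithm has to extrapolate, and impossibility theorems show that some assumption is needed~\cite{impossible}. Current label-free criteria also remain unreliable in practice~\cite{xiong}.

The third method is the traveler's. \emph{Reverse} or \emph{circular validation}~\cite{zhong,bruzzone} trains the algorithm backwards from the self-labeled target sample and keeps the hyperparameters with the lowest source error. It was used to tune domain-adversarial networks~\cite{ganin} and the PAC-Bayesian algorithms of Germain, Habrard, Laviolette and Morvant~\cite{germain}. A related training objective has been analyzed under an expansion assumption that links the domains~\cite{cst}, and cycle consistency alone is known not to identify the correct correspondence~\cite{cyclegan}. We know of no earlier characterization of when the reverse risk bounds the target risk.

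\subsection{A PAC-Bayesian Standpoint}

Germain et al.~\cite{germain} close their paper by asking for a reverse validation based on suitable priors, and for control of the terms that their algorithms neglect. We address both requests, starting from the decomposition of the Gibbs risk into disagreement and joint error that underlies their bounds.

Our guarantees are averaged over the two directions of adaptation. This is the relevant average when it is a matter of chance which of two users, hospitals or product categories was annotated. It is also the average reported on the twelve sentiment tasks of~\cite{germain}. It does not cover problems with a built-in direction, such as transfer from simulation to reality, and Section~\ref{sec:meaning} shows that no prior makes reverse validation valid there in general.

\subsection{Paper Structure and Novelties}

After the preliminaries of Sections~\ref{sec:setting} and~\ref{sec:prior}, we prove the following.
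\begin{itemize}
\item Theorems~\ref{th:bias} and~\ref{th:max} compute the bias of reverse validation and show that it is valid precisely at its maximum over calibrated priors. At that maximum it is also minimax optimal. This holds for every assumption on the pair of labelings.
\item Theorem~\ref{th:stream} is a finite-sample counterpart in which an adversary chooses the samples and the labels, and only the directions are random.
\item Theorem~\ref{th:vote} shows that a guarantee valid for majority votes is, up to a vanishing term, attained by an algorithm that can be validated task by task. Theorem~\ref{th:linear} gives an efficient task-by-task validation of linear classifiers.
\end{itemize}

Several ideas come from earlier work. The equality of error and disagreement for calibrated ensembles is due to Jiang et al.~\cite{jiang}. The minimax step of Theorem~\ref{th:max} is an instance of the maximum entropy principle of Gr\"unwald and Dawid~\cite{gd}, related to the minimax classifiers of~\cite{ziebart,bf}. Matching output distributions is a known principle of unsupervised learning~\cite{odm}. Theorem~\ref{th:stream} combines defensive forecasting~\cite{vovk,kf} with Lagrange multipliers learned online, as in~\cite{mahdavi}. Theorem~\ref{th:vote} is in the spirit of Minty's extension theorem~\cite{minty}. Theorem~\ref{th:linear} uses the algebra of two projections~\cite{halmos} and classical polynomial acceleration.

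\section{Domain Adaptation in Two Directions}\label{sec:setting}

\subsection{Notations and Setting}

Let $S$ and $T$ be two finite unlabeled samples, with true labelings $a\in\{\pm1\}^S$ and $b\in\{\pm1\}^T$. The \emph{forward task} reveals $a$ and asks for $b$. The \emph{opposite task} reveals $b$ and asks for $a$. Risks are measured on the sample that plays the target. We equip $\R^S$ with the inner product $\langle f,g\rangle=|S|^{-1}\sum_i f_ig_i$, and $\R^T$ likewise, so that labelings have norm one.

The learner's assumption is a nonempty set $\K$ of \emph{admissible} pairs $(a,b)$, which may depend on the unlabeled samples. For instance, given a set of voters $\Hc$, the assumption of~\cite{bendavid} is
\[
\K_\lambda(\Hc)=\{(a,b):\text{ some $h\in\Hc$ has error rates on $(S,a)$ and $(T,b)$ of sum at most $\lambda$}\}.
\]
Covariate shift with deterministic labels and the cluster assumption are other choices. We write $\A$ and $\B$ for the two projections of $\K$, and we regard them as disjoint sets.

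A distribution over voters has a \emph{vote} $f$, its mean prediction, with values in $[-1,1]$. Against a labeling $y$, its Gibbs risk, expected disagreement and expected joint error are
\begin{equation}\label{eq:rde}
\Rk(f,y)=\frac{1-\langle f,y\rangle}{2},\qquad
\dd(f)=\frac{1-\|f\|^2}{2},\qquad
\ee(f,y)=\frac{\|f-y\|^2}{4}.
\end{equation}
They satisfy $\Rk=\frac12\dd+\ee$~\cite{lacasse}, and the majority vote errs with rate at most $2\Rk$.

An \emph{algorithm} is a pair of maps $F:\A\to[-1,1]^T$ and $G:\B\to[-1,1]^S$, which may depend on the unlabeled samples. A bar denotes the average over the two directions. Thus
\[
\bar\ee(a,b)=\tfrac12\big[\ee(F(a),b)+\ee(G(b),a)\big],
\]
and $\bar c(a,b)=\frac12[c(a)+c(b)]$ for a function $c$ of the revealed labeling.

\begin{definition}
A \emph{certificate} on $\K$ is a function $c:\A\cup\B\to\R$ such that some algorithm satisfies $\bar\ee(a,b)\le\bar c(a,b)$ for all $(a,b)\in\K$.
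\end{definition}

Every bound on the target Gibbs risk that holds under $\K$ and can be computed without target labels is a certificate, because $\ee\le\Rk$.

\subsection{Necessity of a Condition on the Algorithm}

Averaging over the directions does not by itself make reverse validation sound. Consider the algorithm \textsc{dalc} of~\cite{germain}. Let $S$ and $T$ consist of copies of unit vectors $x$ and $x'$, with $\kappa=x\cdot x'\in(0,1)$. Given the label $y$ of $x$, \textsc{dalc} minimizes
\[
2C\,\Phi(w\cdot x')\,\Phi(-w\cdot x')+B\,\Phi(y\,w\cdot x)^2+\|w\|^2,
\]
where $\Phi(t)=\Pr[\mathcal N(0,1)>t]$, and it predicts with the sign of the resulting linear function.

\begin{proposition}\label{pr:dalc}
For all $B,C>0$, every minimizer gives $x'$ the label $y$. Hence, if $x$ and $x'$ have opposite labels, the reverse error is $0$ and the target error is $1$ in both directions, although one linear classifier is perfect on both samples.
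\end{proposition}

\begin{proof}
By symmetry take $y=1$. A minimizer lies in the span of $x$ and $x'$. With $s=w\cdot x$ and $t=w\cdot x'$, we have $\|w\|^2=(s^2-2\kappa st+t^2)/(1-\kappa^2)$. Replacing $(s,t)$ by $(|s|,|t|)$ never increases the objective, and it decreases it if $s<0$ or $st<0$. At $(0,|t|)$ the derivative in $s$ is negative, so $s>0$ and $t\ge0$. At $(s,0)$ the derivative in $t$ is negative, so $t>0$. The perfect classifier has weight vector $x-x'$.
\end{proof}

\section{PAC-Bayesian Adaptation from a Prior}\label{sec:prior}

A \emph{prior} is a distribution $\pi$ on $\K$. For instance, a prior over $\Hc$ induces one on $\K_0(\Hc)$. Conditioning on the revealed labeling gives a posterior, and hence the algorithm
\[
F_\pi(a)=\E\nolimits_\pi[\,b\mid a\,],\qquad G_\pi(b)=\E\nolimits_\pi[\,a\mid b\,].
\]
We define these on labelings of positive probability and extend them arbitrarily elsewhere. Reverse validation labels the target with a draw from the posterior, runs the same algorithm backwards, and measures the Gibbs risk on the source:
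\[
\RV_\pi(a)=\E_{b'\sim\pi(\cdot|a)}\Rk\big(G_\pi(b'),a\big),\qquad
\RV_\pi(b)=\E_{a'\sim\pi(\cdot|b)}\Rk\big(F_\pi(a'),b\big).
\]
We index by $\pi$ all the quantities attached to this algorithm, and we put
\[
V(\pi)=\frac12-\frac14\E_{(a,b)\sim\pi}\big[\|F_\pi(a)\|^2+\|G_\pi(b)\|^2\big].
\]

\begin{lemma}\label{le:self}
For every prior $\pi$, with $(a,b)\sim\pi$,
\[
\E\overline{\RV}_\pi=\E\bar\Rk_\pi=\E\bar\dd_\pi=2\E\bar\ee_\pi=V(\pi).
\]
Moreover, every algorithm satisfies $\E\bar\ee\ge\frac12V(\pi)$, and every certificate satisfies $\E\bar c\ge\frac12V(\pi)$.
\end{lemma}

\begin{proof}
The pair $(a,b')$ in the definition of $\RV_\pi(a)$ has law $\pi$, so $\E\RV_\pi(a)=\E\Rk(G_\pi(b),a)$. Conditioning on $b$ gives $\E\langle G_\pi(b),a\rangle=\E\|G_\pi(b)\|^2$, so this also equals $\E\dd(G_\pi(b))$. The other direction is symmetric, and $\Rk=\frac12\dd+\ee$ gives the value of $\E\bar\ee_\pi$. The last two claims hold because a conditional mean minimizes the expected squared distance.
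\end{proof}

Lemma~\ref{le:self} says that reverse validation is unbiased when the prior is true. The case that matters for validation is the one where it is not.

\section{A New Domain Adaptation Bound}\label{sec:bound}

Suppose that the labelings follow an unknown law $\pi^*$ on $\K$, and that a fair coin decides which one is revealed. If the samples are random too, everything below applies conditionally on them. Each labeling is then observed half of the time, but the two are never observed together. Even unlimited experience reveals only the marginals $\mu_S$ and $\mu_T$ of $\pi^*$.

We call a prior \emph{calibrated} if it has these marginals. The calibrated priors are exactly the laws that no label-free method can tell from $\pi^*$. We write $\Rk(\pi;\pi^*)=\E_{\pi^*}\bar\Rk_\pi$ for the true target Gibbs risk of a prior.

\subsection{The Bias of Reverse Validation}

For calibrated priors, define
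\[
[\pi,\pi']=\tfrac12\E_{a\sim\mu_S}\langle F_\pi(a),F_{\pi'}(a)\rangle+\tfrac12\E_{b\sim\mu_T}\langle G_\pi(b),G_{\pi'}(b)\rangle .
\]
Then $D(\pi,\pi')=[\pi,\pi]-2[\pi,\pi']+[\pi',\pi']$ is the mean squared distance between their votes.

\begin{theorem}\label{th:bias}
For every calibrated prior $\pi$, the expected reverse risk on the true tasks is $\E_{\pi^*}\overline{\RV}_\pi=V(\pi)$. For all $t\in[0,1]$,
\begin{equation}\label{eq:path}
V\big((1-t)\pi+t\pi^*\big)=V(\pi)+2t\big[\Rk(\pi;\pi^*)-V(\pi)\big]-\tfrac{t^2}{2}D(\pi,\pi^*).
\end{equation}
In particular,
\begin{equation}\label{eq:bias}
\Rk(\pi;\pi^*)-V(\pi)=\tfrac12\big[V(\pi^*)-V(\pi)\big]+\tfrac14D(\pi,\pi^*).
\end{equation}
\end{theorem}

\begin{proof}
The score $\overline{\RV}_\pi$ is a function of $a$ plus a function of $b$. Its mean is therefore the same under $\pi^*$ as under $\pi$, and Lemma~\ref{le:self} gives the first claim. Conditioning on the revealed labeling in~\eqref{eq:rde} gives
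\[
\Rk(\pi;\pi^*)=\tfrac12\big(1-[\pi,\pi^*]\big),\qquad V(\pi)=\tfrac12\big(1-[\pi,\pi]\big).
\]
On calibrated priors, $F_\pi(a)=\sum_b\pi(a,b)\,b/\mu_S(a)$ is linear in $\pi$, and so is $G_\pi$. Expanding $[\pi_t,\pi_t]$ for $\pi_t=(1-t)\pi+t\pi^*$ yields~\eqref{eq:path}, and $t=1$ yields~\eqref{eq:bias}.
\end{proof}

Equation~\eqref{eq:bias} shows the flaw of the usual selection rule. Whenever reverse validation strictly prefers a calibrated prior to the true one, it underestimates the risk of that prior.

\subsection{Reverse Validation Is Valid at Its Maximum}

We now state our main result. The set $\Gamma$ below lists the candidates for $\pi^*$. In the absence of further knowledge, it is the set of all calibrated priors.

\begin{theorem}\label{th:max}
Let $\Gamma$ be a closed convex set of calibrated priors, and let $\pi^\circ\in\Gamma$. Then
\begin{equation}\label{eq:valid}
\Rk(\pi^\circ;\pi^*)\ \le\ V(\pi^\circ)\qquad\text{for all }\pi^*\in\Gamma
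\end{equation}
if and only if $\pi^\circ$ maximizes the expected reverse risk $V$ over $\Gamma$. In that case,
\begin{equation}\label{eq:minimax}
\min_{(F,G)}\ \max_{\pi^*\in\Gamma}\ \E\nolimits_{\pi^*}\bar\ee\ =\ \tfrac12V(\pi^\circ),
\end{equation}
and the algorithm $(F_{\pi^\circ},G_{\pi^\circ})$ attains the minimum.
\end{theorem}

\begin{proof}
If $\pi^\circ$ is a maximizer, the coefficient of $t$ in~\eqref{eq:path} is nonpositive for each $\pi^*\in\Gamma$, which is~\eqref{eq:valid}. Conversely, \eqref{eq:valid} and~\eqref{eq:bias} give $V(\pi^*)\le V(\pi^\circ)$ for each $\pi^*\in\Gamma$.

The mean of $\bar\dd_{\pi^\circ}$ depends only on the marginals, so it equals $V(\pi^\circ)$ under every $\pi^*\in\Gamma$. Hence
\[
\E\nolimits_{\pi^*}\bar\ee_{\pi^\circ}=\Rk(\pi^\circ;\pi^*)-\tfrac12V(\pi^\circ)\le\tfrac12V(\pi^\circ).
\]
For the matching lower bound, take $\pi^*=\pi^\circ$ and apply Lemma~\ref{le:self}.
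\end{proof}

\subsection{Meaningful Quantities}\label{sec:meaning}

\paragraph{On optimality.}
The bound~\eqref{eq:valid} has no divergence term, and its right-hand side is observable. The minimum in~\eqref{eq:minimax} ranges over all algorithms, including those tuned by any label-free criterion on unlimited data. Since $\Rk\ge\ee$, the bound is also within a factor of two of the best possible guarantee on the Gibbs risk.

When $\Gamma$ contains all calibrated priors, the value~\eqref{eq:minimax} is the mean of the best certificate. Indeed, maximizing $\E_{\pi^*}\bar\ee_{\pi^\circ}$ under the marginal constraints is a linear program, whose dual minimizes $\E\bar c$ subject to $\bar c\ge\bar\ee_{\pi^\circ}$ on $\K$. By Lemma~\ref{le:self}, no certificate has a lower mean.

\paragraph{On covariate shift.}
Let $S$ and $T$ share a set $C$ of points, and let $\K$ require only that $a_C=b_C$. All calibrated priors have the same $\E[b\mid a_C]$ and the same $\E[a\mid b_C]$. By Jensen's inequality, $V$ is maximized by the prior that makes $a$ and $b$ independent given the shared labels. The optimal algorithm thus predicts the remaining target labels from the shared ones, using the tasks in which that sample was the source.

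If the shared labels determine the others under $\pi^*$, the maximal reverse risk is zero, however small $C$ is. In contrast, a bound on $\ee(F(a),b)$ that is a function of $a$ and holds for all $(a,b)\in\K$ is at least $|T\setminus C|/(4|T|)$, as one sees by labeling $T\setminus C$ at random. So~\eqref{eq:valid} can certify perfect adaptation where every bound for a prescribed direction is almost trivial.

\paragraph{On the two directions.}
Take $S\subset T$ in this example. Then $b$ determines $a$, so $\RV_\pi(a)=0$ for every prior. Yet the forward Gibbs risk is at least $|T\setminus S|/(2|T|)$ for some admissible $b$. The average over directions therefore cannot be removed.

\section{PAC-Bayesian Generalization Guarantees}\label{sec:stream}

Exact calibration is out of reach when each pair of samples is seen only once. We now dispense with it, and with the law $\pi^*$. At each round $t=1,\dots,n$:
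\begin{enumerate}
\item An adversary, who knows the past, presents $S_t$, $T_t$ and $\K_t$.
\item The learner chooses a prior $\pi_t$ of full support on $\K_t$.
\item The adversary chooses $(a_t,b_t)\in\K_t$.
\item A fresh fair coin selects one labeling $z_t\in\{a_t,b_t\}$ to be revealed. The other is never revealed.
\end{enumerate}
Let $\Rk_t$, $\dd_t$ and $\ee_t$ be the Gibbs risk, disagreement and joint error of the posterior on the target of round $t$, and let $\RV_t=\RV_{\pi_t}(z_t)$. We write $\avg$ for the mean over the $n$ rounds.

The learner competes with a measurable family of methods indexed by $\theta\in\Theta$. At step~1, method $\theta$ supplies a certificate $c_{\theta,t}$ on $\K_t$ with $|c_{\theta,t}|\le M$, where $M\ge1$. Any grid of hyperparameters gives such a family, since every algorithm has the certificate
\[
c(a)=\max_{b:(a,b)\in\K}\ee(G(b),a),\qquad c(b)=\max_{a:(a,b)\in\K}\ee(F(a),b).
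\]

\begin{theorem}\label{th:stream}
For every $n$ and every distribution $P$ on $\Theta$, there is a rule for choosing the priors with the following property. For every adversary and every $\delta\in(0,1]$, with probability at least $1-\delta$ over the coins,
\begin{equation}\label{eq:s1}
\avg\Rk_t\le\avg\RV_t+\frac{\xi}{n^{1/4}},\qquad
\avg\ee_t\le\frac12\avg\RV_t+\frac{\xi}{n^{1/4}},
\end{equation}
and, for all distributions $Q$ on $\Theta$,
\begin{equation}\label{eq:s2}
\frac12\avg\RV_t\le\E_{\theta\sim Q}\avg c_{\theta,t}(z_t)+\frac{M}{n^{1/4}}+\frac{2M\big(\KL(Q\|P)+\xi\big)}{\sqrt n},
\end{equation}
where $\xi=3+3\sqrt{\ln(1/\delta)}$.
\end{theorem}

The remainders depend neither on the samples nor on the assumptions $\K_t$. The difficulty is that the learner never observes whether~\eqref{eq:s1} is being violated, so it cannot react to a violation. The proof gives the unobserved quantity a fixed weight and learns the weights of the observed ones.

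\begin{proof}
Put $W=n^{1/4}$, and add two new indices $0$ and $1$ to $\Theta$. Define
\[
\psi_t=\ee_t-\tfrac12\RV_t,\qquad
\chi_t(0)=0,\qquad
\chi_t(1)=\tfrac12(\dd_t-\RV_t),\qquad
\chi_t(\theta)=\frac{\frac12\RV_t-c_{\theta,t}(z_t)}{2M}.
\]
Then $-\frac12\le\psi_t\le1$ and $|\chi_t|\le1$. The function $\chi_t$ is known to the learner at the end of round $t$. Starting from $p_1=\frac14\delta_0+\frac14\delta_1+\frac12P$, it sets $p_{t+1}\propto p_t\exp(\chi_t/\sqrt n)$. Let
\[
H_t=\psi_t+W\E\nolimits_{p_t}\chi_t,\qquad\text{so that }|H_t|\le2W.
\]

\textbf{(i) Choice of the prior.}
Let $h_t(\pi;a,b)$ be the average of $H_t$ over the coin when the prior is $\pi$ and the labelings are $(a,b)$. It is known at step~2, and it is bounded and continuous in $\pi$ on priors of full support. If $(a,b)\sim\pi$, Lemma~\ref{le:self} shows that $\psi_t$ and $\chi_t(1)$ have mean zero and that each $\chi_t(\theta)$ has a nonpositive mean. Thus $\E_{(a,b)\sim\pi}h_t(\pi;a,b)\le0$ for all such $\pi$. By Lemma~\ref{le:fix} in the appendix, the learner can choose $\pi_t$ with
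\[
h_t(\pi_t;a,b)\le W/\sqrt n\qquad\text{for all }(a,b)\in\K_t.
\]

\textbf{(ii) One inequality for all weights.}
Given everything before the $t$th coin, $H_t-h_t(\pi_t;a_t,b_t)$ takes two opposite values of magnitude at most $2W$, with equal probability. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
\[
\avg H_t\le\frac{W}{\sqrt n}\Big(1+3\sqrt{\ln(1/\delta)}\Big).
\]
Combine this with Lemma~\ref{le:hedge}, and use $\frac32+\ln4\le3$. For all distributions $q$ on $\Theta\cup\{0,1\}$, we obtain
\begin{equation}\label{eq:master}
\avg\psi_t+W\avg\E\nolimits_q\chi_t\le\frac{W}{\sqrt n}\big(\KL(q\|p_1)-\ln4+\xi\big).
\end{equation}

\textbf{(iii) Three choices of $q$.}
Every $q$ supported on $\{0,1\}$ has $\KL(q\|p_1)\le\ln4$. Taking $q=\delta_0$ gives the second inequality of~\eqref{eq:s1}. Taking $q=(1-\frac1W)\delta_0+\frac1W\delta_1$ gives the first, since $\psi_t+\chi_t(1)=\Rk_t-\RV_t$. Finally take $q=Q$, for which $\KL(q\|p_1)=\KL(Q\|P)+\ln2$. As $\avg\psi_t\ge-\frac12$, Equation~\eqref{eq:master} gives
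\[
\avg\E\nolimits_Q\chi_t\le\frac1{2W}+\frac{\KL(Q\|P)+\xi}{\sqrt n}.
\]
Multiplying by $2M$ gives~\eqref{eq:s2}.
\end{proof}

\section{Validating Majority Votes and Linear Classifiers Task by Task}

The previous guarantees are upper bounds on an average over tasks. We now seek a two-sided estimate from a single task. The quantity that can be estimated is the target risk of the \emph{opposite} task.

\subsection{Majority Votes}

View $\K$ as the edge set of a bipartite graph on $\A\cup\B$, with graph distance $\ell$. Let $\K^k$ be the set of pairs $(a,b)\in\A\times\B$ with $\ell(a,b)\le k$. These are the pairs joined by at most $k$ admissible self-labeling steps. They are labeled by small majority votes.

\begin{lemma}\label{le:chain}
Let $\Hc$ be closed under negation, and let $\K=\K_\lambda(\Hc)$. For each $(a,b)\in\K^k$, a majority vote of at most $k$ voters has error rates on $(S,a)$ and $(T,b)$ of sum at most $k\lambda$.
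\end{lemma}

\begin{proof}
Take a path from $a$ to $b$ of odd length $j\le k$, and let $h_i$ witness its $i$th edge. Put $f=h_1-h_2+\dots+h_j$. Discard the points where some $h_i$ disagrees with the labelings at the ends of its edge. The discarded fractions of $S$ and $T$ sum to at most $j\lambda$. On the rest of $S$, we have $h_1=a$, $h_2=h_3$, and so on, so $f=a$. On the rest of $T$, we have $h_1=h_2$, and so on up to $h_j=b$, so $f=b$. The sign of $f$ is the required vote.
\end{proof}

Thus a certificate that is valid whenever such a vote exists is a certificate on $\K^k$. The next theorem shows that we can ask for task-by-task validation while keeping almost all of its guarantee.

\begin{theorem}\label{th:vote}
Let $c\ge0$ be a certificate on $\K^k$. There is an algorithm $(F^\circ,G^\circ)$ such that, for all $(a,b)\in\K$,
\[
\bar\ee(a,b)\le\bar c(a,b)+\frac3k,
\]
and, for every self-labeling $b'$ with $(a,b')\in\K$,
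\[
\big|\,\Rk(G^\circ(b'),a)-\Rk(G^\circ(b),a)\,\big|\le\frac{2}{\sqrt k}.
\]
The same holds for $F^\circ$, with the roles of the samples exchanged.
\end{theorem}

Here $\Rk(G^\circ(b'),a)$ is the reverse risk. Under $\K_\lambda(\Hc)$, the self-labels may come from any voter with source error at most $\lambda$.

\begin{proof}
Let $(F,G)$ be the algorithm that $c$ certifies, and consider the metric $\Delta=\frac2k\min(\ell,k)$. Joint errors are at most $1$ and $c\ge0$, so
\begin{equation}\label{eq:all}
\ee(F(a),b)+\ee(G(b),a)\le c(a)+c(b)+\Delta(a,b)\qquad\text{for all }(a,b)\in\A\times\B.
\end{equation}
For $z\in\A\cup\B$ and $f\in[-1,1]^T$, put
\[
J_z(f)=\max_{b\in\B}\big[\ee(f,b)-c(b)-\Delta(z,b)\big].
\]
Let $f_z$ be its minimizer and $m_z$ its minimum. Define $g_z\in[-1,1]^S$ and $m'_z$ in the same way, with $\A$ in place of $\B$. We set $F^\circ(a)=f_a$ and $G^\circ(b)=g_b$.

\textbf{(i) The two minima have a nonpositive sum.}
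By the minimax theorem,
\begin{equation}\label{eq:dual}
m_z=\max_{\nu\text{ on }\B}\Big\{\min_f\E_{b\sim\nu}\ee(f,b)-\E_{b\sim\nu}\big[c(b)+\Delta(z,b)\big]\Big\},
\end{equation}
and likewise for $m'_z$. Draw $b$ and $a$ independently from the two maximizers. By independence, $\min_f\E\ee(f,b)\le\E\ee(F(a),b)$, and similarly for $G$. Then~\eqref{eq:all} gives
\[
m_z+m'_z\le\E\big[\Delta(a,b)-\Delta(z,a)-\Delta(z,b)\big]\le0.
\]

\textbf{(ii) The minimizers move slowly.}
We have $|J_z-J_{z'}|\le\Delta(z,z')$ everywhere, so $|m_z-m_{z'}|\le\Delta(z,z')$. The function $J_z(f)-\frac14\|f\|^2$ is convex, so $J_z(f)\ge m_z+\frac14\|f-f_z\|^2$. Therefore
\[
\tfrac12\|f_z-f_{z'}\|^2\le J_z(f_{z'})-J_z(f_z)+J_{z'}(f_z)-J_{z'}(f_{z'})\le2\Delta(z,z').
\]
The same bounds hold for $m'_z$ and $g_z$.

\textbf{(iii) Conclusion.}
For $(a,b)\in\K$ we have $\Delta(a,b)=2/k$, and hence
\[
\ee(f_a,b)+\ee(g_b,a)\le c(a)+c(b)+\tfrac4k+m_a+m'_b\le c(a)+c(b)+\tfrac6k.
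\]
If also $(a,b')\in\K$, then $\Delta(b,b')\le4/k$ and $\|g_b-g_{b'}\|\le4/\sqrt k$. The second claim follows from~\eqref{eq:rde} and the Cauchy--Schwarz inequality.
\end{proof}

The inner minimum in~\eqref{eq:dual} is half the disagreement of $\nu$, and $f_z$ is the vote of a maximizing $\nu$. So the algorithm \emph{rewards} target disagreement, which \textsc{dalc} penalizes, and $c$ plays the part of a prior penalty on target labelings. This agrees with Theorem~\ref{th:max}, since $V$ is also the mean disagreement.

\subsection{Linear Classifiers}

For linear classifiers, a task-by-task estimate can be obtained efficiently by repeating the round trip. Let $X:\R^d\to\R^S$ and $X':\R^d\to\R^T$ map a weight vector to its scores on the two samples. Fix $\alpha>0$. To \emph{fit} real labels $y$ on $S$ is to minimize $\|Xw-y\|^2+\alpha\|w\|^2$, and likewise on $T$.

Let $w_0$ fit $a$ on $S$. To obtain $w_{j+1}$, label $T$ with the scores of $w_j$ and fit, then label $S$ with the new scores and fit again. Let $p(u)=\sum_{j=0}^kp_ju^j$ be the polynomial defined by
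\[
p(\cos^2\phi)=\frac1{2k+1}\sum_{j=-k}^k\cos2j\phi=\frac{\sin(2k+1)\phi}{(2k+1)\sin\phi}.
\]
The output of the forward task is $w^\to=\sum_jp_jw_j$. Let $w^\gets$ be the output of the opposite task.

\begin{theorem}\label{th:linear}
For all labelings $a,b$ and all $w\in\R^d$,
\begin{equation}\label{eq:l1}
\|w^\to-w^\gets\|\le\frac1{2k+1}\left(\|w\|^2+\frac{\|Xw-a\|^2+\|X'w-b\|^2}{\alpha}\right)^{1/2}.
\end{equation}
If $w$ lies in the span of each sample, say $w=X^*u=X'^*v$ with $*$ denoting the adjoint, then
\begin{equation}\label{eq:l2}
\|w^\to-w\|\le(k+2)\sqrt{\alpha(\|u\|^2+\|v\|^2)}+\frac{\|Xw-a\|}{(2k+1)\sqrt\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
On $\R^d\oplus\R^S\oplus\R^T$, define $L(w,r,r')=Xw+\sqrt\alpha\,r$ and $L'(w,r,r')=X'w+\sqrt\alpha\,r'$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $(\ker L)^\perp$ and $(\ker L')^\perp$. For any $\omega$, the vector $\Pi\omega$ is the shortest one with image $L\omega$. Its first component is therefore the fit of the labels $L\omega$, and its third component is zero. Thus $L'\Pi\omega$ is the vector of self-labels on $T$. The same holds for $\Pi'$. It follows that, whenever $L\omega=a$, the first component of $(\Pi\Pi')^j\Pi\omega$ is $w_j$.

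Let $E=\Pi-\Pi'$, which is self-adjoint with spectrum in $[-1,1]$. Direct expansion shows that $E^2$ commutes with $\Pi$ and $\Pi'$, that $\Pi\Pi'\Pi=(I-E^2)\Pi$, and that $\Pi'\Pi\Pi'=(I-E^2)\Pi'$. Put $U=p(I-E^2)$. Then $w^\to$ is the first component of $U\Pi\omega$ when $L\omega=a$, and $w^\gets$ is that of $U\Pi'\omega$ when $L'\omega=b$.

For $s=\sin\phi$, the two expressions for $p$ give
\[
|s\,p(1-s^2)|\le\frac1{2k+1},\qquad|1-p(1-s^2)|\le(k+1)|s|,
\]
where the second bound uses $0\le1-\cos2j\phi\le2|j\sin\phi|$. Hence $\|UE\|\le1/(2k+1)$. Applying this to $\omega=\big(w,(a-Xw)/\sqrt\alpha,(b-X'w)/\sqrt\alpha\big)$ proves~\eqref{eq:l1}.

For~\eqref{eq:l2}, take $\omega=\omega_1+\omega_2$ with
\[
\omega_1=L^*u=(w,\sqrt\alpha\,u,0),\qquad\omega_2=\big(0,(a-Xw)/\sqrt\alpha-\sqrt\alpha\,u,0\big).
\]
Then $L\omega=a$. Since $\Pi'\omega_2=0$, we have $\|U\Pi\omega_2\|=\|UE\omega_2\|\le\|\omega_2\|/(2k+1)$. Since $\Pi\omega_1=\omega_1$ and $L'^*v$ lies in the range of $\Pi'$,
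\[
\|U\Pi\omega_1-\omega_1\|\le(k+1)\|E\omega_1\|\le(k+1)\|\omega_1-L'^*v\|=(k+1)\sqrt{\alpha(\|u\|^2+\|v\|^2)}.
\]
Adding the two bounds completes the proof.
\end{proof}

The Gibbs risk of the Gaussian posterior $\mathcal N(\tau w,I)$ is an average of terms $\Phi(\tau y\,w\cdot x/\|x\|)$~\cite{germain}, so it is $\tau/\sqrt{2\pi}$-Lipschitz in $w$. The observable risk of $w^\to$ on $S$ therefore estimates the target risk of $w^\gets$, up to $\tau/\sqrt{2\pi}$ times the bound~\eqref{eq:l1}. Equation~\eqref{eq:l2} shows that this agreement does not come from shrinking both outputs to zero. With $\alpha=\varepsilon^2/k^2$, both bounds are small when $k$ is large, $\varepsilon$ is small, and the residuals of $w$ are small compared with $\varepsilon$.

\section{Conclusion and Future Work}

On average over the two directions, reverse validation gives an optimal guarantee for adaptation without target labels, provided that the prior is chosen to maximize it among the calibrated priors. Minimizing it selects priors for which it is optimistic. A finite-sample form of the guarantee holds on adversarial sequences of tasks, and majority votes and linear classifiers can be validated one task at a time.

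Three questions remain open. The general constructions of Theorems~\ref{th:max} to~\ref{th:vote} range over all admissible labelings, and we have not shown that they can be run efficiently. We do not know whether the rates $n^{-1/4}$ and $k^{-1/2}$ are optimal. Finally, it would be useful to handle directions drawn with an unknown bias, which lie between the fair coin treated here and the prescribed direction for which reverse validation fails.

\appendix
\section{Some Tools}

\begin{lemma}[cf.~\cite{vovk,kf}]\label{le:fix}
Let $\K$ be finite. Let $h(\pi;\cdot):\K\to[-K,K]$ depend continuously on the distribution $\pi$ of full support on $\K$, and suppose that $\E_\pi h(\pi;\cdot)\le0$ for all such $\pi$. Then, for every $\varepsilon>0$, some $\pi$ of full support has $\max h(\pi;\cdot)\le\varepsilon$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. For any distribution $\sigma$ on $\K$, let $\pi_\sigma$ mix $\sigma$ and the uniform distribution with weights $1-\eta$ and $\eta$. Map $\sigma$ to the set of distributions supported on the maximizers of $h(\pi_\sigma;\cdot)$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $\sigma$. For $\pi=\pi_\sigma$,
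\[
0\ge\E\nolimits_\pi h(\pi;\cdot)\ge(1-\eta)\max h(\pi;\cdot)-\eta K.
\]
It suffices to take $\eta$ small enough.
\end{proof}

\begin{lemma}[exponential weights, see~\cite{cbl}]\label{le:hedge}
Let $\chi_1,\dots,\chi_n$ be measurable functions with values in $[-1,1]$, and let $p_{t+1}\propto p_t\exp(\chi_t/\sqrt n)$. For every distribution $q$,
\[
\avg\E\nolimits_q\chi_t\le\avg\E\nolimits_{p_t}\chi_t+\frac{\KL(q\|p_1)+\frac12}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Put $\eta=1/\sqrt n$. The change of measure inequality and Hoeffding's lemma give
\[
\eta\sum_t\E\nolimits_q\chi_t-\KL(q\|p_1)\le\ln\E\nolimits_{p_1}e^{\eta\sum_t\chi_t}=\sum_t\ln\E\nolimits_{p_t}e^{\eta\chi_t}\le\eta\sum_t\E\nolimits_{p_t}\chi_t+\frac{n\eta^2}{2}.\qedhere
\]
\end{proof}

\end{document}
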